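\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\allowdisplaybreaks[1]

\begin{document}
\sloppy
\title{Secure Distributed Storage with Imperfect Randomness: A Characterization of Reductions Between Access Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secure distributed storage when the local randomness of the encoder is only known to follow some distribution in a given class. Suppose that this randomness allows secret sharing for one access structure. Must it allow secret sharing, with information-theoretic privacy and no additional randomness, for another? We prove that it must if and only if the second structure can be obtained by regrouping the shares of the first. If no regrouping exists, then for every $b$ there is a class of sources of $O(b)$ bits that (i) allows perfect sharing of $b$-bit files for the first structure, and (ii) does not allow sharing of even one bit for the second structure with error below a positive constant. The constants depend on the two structures but not on $b$. The result holds for all access structures, including ramp structures. It also shows that, for every fixed access structure, randomness sufficient to share long files need not suffice to encrypt or to extract one bit.
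\end{abstract}

\section{Introduction}
Storage schemes based on secret sharing \cite{shamir,blakley} consume local randomness at the encoder. Chou and Kliewer \cite{ck20} determined how much is needed when $T$ servers must recover a file and any $T-1$ of them may learn only a prescribed fraction of it. They raised the extension to other thresholds, whose optimal rates they found in \cite{ck24}. These works assume uniform random bits, so that a change of access structure only changes the number of bits required. If the encoder only knows a class of distributions to which its source belongs, then the quality of the randomness matters as well. It is no longer clear that a source which is adequate for one access structure is of any use for another.

Weak sources are in general insufficient for privacy \cite{mp,dops}, although some sources allow encryption of one bit without allowing extraction of a uniform bit \cite{ds}. Dodis, Pietrzak, and Przydatek \cite{dpp} separated $2$-out-of-$2$ sharing of one bit from encryption of one bit. Bosley and Dodis \cite{bd} proved that encryption of long messages does imply extraction, and asked whether the same holds for $2$-out-of-$2$ sharing. Aggarwal \cite{agg} recently answered in the negative, with extensions to $2$-out-of-$T$ and $T$-out-of-$T$ sharing. One therefore cannot always pass from one access structure to another by extracting uniform bits. Direct passages, called random-less reductions, were studied by Aggarwal, Chung, Obremski, and Ribeiro \cite{acor}. They obtained reductions between thresholds by regrouping shares according to distribution designs, see also \cite{isn,sw}. This leaves open whether a reduction can exist when no design does.

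For instance, let $(M_1,M_2,M_3)$ be the shares of a $3$-out-of-$3$ scheme. The new shares
\begin{align*}
M'_1\triangleq(M_2\Vert M_3),\ M'_2\triangleq(M_1\Vert M_3),\ M'_3\triangleq(M_1\Vert M_2)
\end{align*}
form a $2$-out-of-$3$ scheme, which is private for every source for which the old scheme is. No regrouping of three such shares gives a $2$-out-of-$4$ or a $4$-out-of-$4$ scheme. A new encoder has many other options, however. It can run the old encoder on several files, hash the results, or ignore the old encoder and apply an arbitrary function to the randomness. It can also settle for a much shorter file.

Our main result is that these options yield no further reductions. For any two access structures, a reduction exists if and only if a distribution design exists. The impossibility holds even when the given scheme is perfect and uses $O(b)$ random bits for $b$-bit files, while the new scheme is computationally unbounded, shares one bit, and may have a small constant error that depends on the structures. In particular, no two distinct threshold structures with thresholds at least two are equivalent, and no access structure suffices for all others. We also extend the separation of \cite{dpp} to long files, and the separations of \cite{dpp,agg} to every access structure. For the structures treated in \cite{agg}, we make no claim of improving its constants.

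Section \ref{secs} defines the model and Section \ref{secres} contains the results. Section \ref{secCS} constructs the separating scheme, and Section~\ref{secconcl} lists open questions. The proofs are in the appendices.

\section{Problem statement}\label{secs}
Notation: Let $[n]\triangleq\{1,\dots,n\}$ and $\cT\triangleq[T]$. For a vector $x$ and an index set $U$, let $x_U\triangleq(x_t)_{t\in U}$. The unit mass at $a$ is $\delta_a$, which we also view as a unit vector. The Euclidean norm is $\|\cdot\|$, and $\mathbb{V}(X,Y)$ is the total variation distance between the laws of $X$ and $Y$.

\begin{defn}
An access structure on $\cT$ is a pair $\Gamma=(\bA,\bB)$ of disjoint nonempty families of subsets of $\cT$, where $\bA$ (the qualified sets) is closed under supersets and $\bB$ (the forbidden sets) is closed under subsets. It is complete if every set is qualified or forbidden.
\end{defn}
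For $0\leq z<\tau\leq T$, the $(z,\tau,T)$ ramp structure has $\bA=\{A:|A|\geq\tau\}$ and $\bB=\{B:|B|\leq z\}$. The case $z=\tau-1$ is the $\tau$-out-of-$T$ structure.

\begin{defn}\label{defsupp}
A class $\cS$ of distributions on $\{0,1\}^\rho$, called sources, supports $(\Gamma,b,\epsilon)$ if there exist
\begin{itemize}
\item a deterministic encoder $e$, which maps a file $f\in\{0,1\}^b$ and a string $r\in\{0,1\}^\rho$ to $T$ shares,
\item a deterministic decoder $d_A$ for each $A\in\bA$,
\end{itemize}
such that, for every $R$ with law in $\cS$, all files $f,f'$, and all $A\in\bA$, $B\in\bB$,
\begin{align}
\mathbb{P}[d_A(e(f,R)_A)\neq f]&\leq\epsilon, &&\text{(Decodability)}\\
\mathbb{V}(e(f,R)_B,e(f',R)_B)&\leq\epsilon. &&\text{(Privacy)}\label{eqpriv}
\end{align}
We say that $\Gamma$ suffices for $\Gamma'$ if, for all $b$, every class that supports $(\Gamma,b,0)$ also supports $(\Gamma',b,0)$.
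\end{defn}
The encoder may depend on the class, but not on the source in the class. It has no randomness other than $R$.

\begin{defn}
Let $\Gamma'=(\bA',\bB')$ be an access structure on $[T']$. A distribution design from $\Gamma$ to $\Gamma'$ consists of sets $D_1,\dots,D_{T'}\subseteq\cT$ such that, with $D(S)\triangleq\bigcup_{t\in S}D_t$,
\begin{align*}
D(A')\in\bA,\ \forall A'\in\bA',\qquad D(B')\in\bB,\ \forall B'\in\bB'.
\end{align*}
\end{defn}
Given a design, one can store the old shares indexed by $D_t$ in the new Server $t$. Hence, every class that supports $(\Gamma,b,\epsilon)$ also supports $(\Gamma',b,\epsilon)$. This is the reduction of \cite{acor}. Our objective is the converse.

\section{Main results}\label{secres}
\begin{thm}[Characterization of reductions]\label{th1}
For every access structure $\Gamma$ and every $T'$, there exist $\epsilon>0$ and $C$ such that the following holds for every $b\geq1$. There is a class of sources of at most $Cb$ bits that
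\begin{enumerate}[(i)]
\item supports $(\Gamma,b,0)$, with shares of at most $Cb$ bits,
\item supports $(\Gamma',1,\epsilon)$, for $\Gamma'$ on $[T']$, only if there is a distribution design from $\Gamma$ to $\Gamma'$.
\end{enumerate}
Consequently, $\Gamma$ suffices for $\Gamma'$ if and only if there is a distribution design from $\Gamma$ to $\Gamma'$.
\end{thm}

\begin{cor}[Threshold and ramp structures]\label{cor1}\leavevmode
\begin{enumerate}[(i)]
\item $T$-out-of-$T$ suffices for a complete structure $\Gamma'$ if and only if $\Gamma'$ has at most $T$ maximal forbidden sets. For $\tau'$-out-of-$T'$, the condition is $\binom{T'}{\tau'-1}\leq T$.
\item The $(z,\tau,T)$ ramp structure suffices for $T'$-out-of-$T'$ if and only if $z/\tau\geq1-1/T'$.
\item Two threshold structures with thresholds at least two suffice for each other only if they are equal.
\item No structure on $T$ servers suffices for $(T+1)$-out-of-$(T+1)$.
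\end{enumerate}
\end{cor}
The positive directions in Corollary \ref{cor1} are standard regroupings, as in \cite{isn,acor}. The negative directions are our contribution.

Theorem \ref{th1} follows from a statement about arbitrary pairs of random variables that a class of sources makes indistinguishable. On suitable values of the randomness, each such pair behaves like the views that one forbidden set has of two files.

\begin{thm}[Indistinguishable pairs]\label{th2}
For every access structure $\Gamma=(\bA,\bB)$ and every $J\geq1$, there exist $\epsilon>0$ and $C$ such that, for every $b\geq1$, the class $\cS$ of Section \ref{secCS} supports $(\Gamma,b,0)$ with sources and shares of at most $Cb$ bits, and has the following property. Let $u_j,v_j$, $j\in[J]$, be functions on $\{0,1\}^\rho$ and let $\mathcal{E}\subseteq\{0,1\}^\rho$. Assume that, for every $R$ with law in $\cS$,
\begin{align}\label{eqhyp}
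\mathbb{P}[R\in\mathcal{E}]\leq\epsilon,\qquad \mathbb{V}(u_j(R),v_j(R))\leq\epsilon,\ \forall j\in[J].
\end{align}
Then there are sets $S_1,\dots,S_J\in\bB$ and, for each $U\subseteq\cT$ with $U\notin\bA$, a string $r_U\notin\mathcal{E}$ such that
\begin{align}\label{eqconc}
u_j(r_U)=v_j(r_U)\iff S_j\subseteq U,\qquad\forall j\in[J].
\end{align}
\end{thm}

\begin{cor}[Encryption and extraction]\label{cor2}
Let $\cS$ and $\epsilon$ be as in Theorem \ref{th2}. No encryption of one bit with secret key $R$, and no other randomness, has decryption error and privacy error at most $\epsilon/2$ for all sources in $\cS$. No function of $R$ is within distance $\epsilon/2$ of a uniform bit for all sources in $\cS$.
\end{cor}

\begin{rem}
By Pinsker's inequality, a violation of \eqref{eqpriv} for a one-bit file means that a forbidden set obtains mutual information more than $\epsilon^2/(2\ln2)$ about a uniform bit. We make no claim about the weaker requirement of \cite{ck20}, in which the leakage is divided by a file length that tends to infinity.
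\end{rem}

\section{Coding scheme}\label{secCS}
The scheme has two ways to store a file. In the first, some servers hold one-time pad encryptions of the file and the others hold labels. In the second, all servers hold labels, and the file is read from a hypergraph on the labels. The randomness selects a way separately on each of a few intervals of files.

\subsection{Preliminaries}
\begin{itemize}
\item For $U\in\bB$, define the M\"obius weight
\begin{align*}
\nu(U)\triangleq\sum_{B\in\bB:\,B\supseteq U}(-1)^{|B\setminus U|}.
\end{align*}
Exchanging sums gives $\sum_{U\in\bB:U\supseteq S}\nu(U)=1$ for all $S\in\bB$. In particular, $\sum_U\nu(U)=1$. By inclusion--exclusion, for $S\subseteq B\in\bB$,
\begin{align}\label{eqmob}
\sum_{U\in\bB:\,U\cap B=S}\nu(U)=\mathbf{1}\{S=B\}.
\end{align}

\item Define $w\triangleq\sum_{U\in\bB}|\nu(U)|$, $q\triangleq8J$, $L\triangleq2q+3$, and $\chi\triangleq(18w^2q^4+1)^{Jq2^{T+1}}$. Let $n$ be a large integer, fixed in Appendix \ref{secram} as a function of $\Gamma$ and $J$ only. We assume $2^b\geq q$. For smaller $b$, one uses the class for files of $\lceil\log_2q\rceil$ bits and pads the file with zeros.

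\item An ordered structure is a finite linearly ordered set equipped with relations. We use one relation $\mathsf{R}_{A,i}$ of arity $|A|$ for each minimal $A\in\bA$ and each $i\in[q]$. Define the ordered structure $W$ as the disjoint union of blocks $W_{t,s}$, $t\in\cT$, $s\in\{0,\dots,q+1\}$, of $n$ elements each, with the blocks ordered lexicographically by $(t,s)$. The relation $\mathsf{R}_{A,i}$ of $W$ is
\begin{align}\label{eqrel}
\prod_{t\in A}(W_{t,0}\cup W_{t,i})\ \setminus\ \prod_{t\in A}W_{t,0}.
\end{align}
Let $W_t\triangleq\bigcup_sW_{t,s}$. The elements of the blocks $W_{t,q+1}$ are called neutral. They occur in no relation.
\end{itemize}

We use the following theorem of Ne\v{s}et\v{r}il and R\"odl \cite{nr} and Abramson and Harrington \cite{ah}. \emph{For any ordered structures $Y,W$ in a finite relational language and any number of colors, there is an ordered structure $V$ such that, for every coloring of the induced copies of $Y$ in $V$, some induced copy of $W$ has all its copies of $Y$ of the same color.}

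Two tuples have the same \emph{type} if the coordinatewise map between them is an isomorphism of the ordered structures that they induce. A coloring of tuples defines a coloring of sets, by listing in order the colors of all the tuples of bounded length formed from the set. Applying the theorem successively to each substructure $Y$ of $W$, we obtain an ordered structure $V$ with the following property.
\begin{quote}
(R) For every coloring with $\chi$ colors of the tuples over $V$ of length at most $qT$, there is an induced copy of $W$ in which tuples of the same type have the same color.
\end{quote}
The structure $V$ does not depend on $b$. For $i\in[q]$, let $X_i$ be the set of $x\in V^T$ such that, for every minimal $A\in\bA$, the tuple $x_A$ belongs to $\mathsf{R}_{A,i}$ and to no $\mathsf{R}_{A,i'}$ with $i'\neq i$.

\subsection{Coding Scheme}
\noindent\textbf{Step 1}. A \emph{pad} $\omega$ consists of one string $Z_B\in\{0,1\}^{Tb}$ for each maximal $B\in\bB$. As in \cite{isn}, define
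\begin{align*}
(k_1\Vert\cdots\Vert k_T)\triangleq\bigoplus_BZ_B,\qquad\sigma_t\triangleq(Z_B)_{B\not\ni t},
\end{align*}
where each $k_t$ has $b$ bits. For $A\in\bA$, $\sigma_A$ determines $k_\cT$. For $B\in\bB$ and a uniform pad, $k_\cT$ is uniform and independent of~$\sigma_B$.

\noindent\textbf{Step 2}. A \emph{template} is a pair $(y,h)$, with labels $y\in(V\cup\{*\})^T$ and a header $h=(h_1,\dots,h_q)$ made of $q$ files. Given a template, a pad, and a file $f$, Server $t$ stores
\begin{align}\label{eqshare}
M_t\triangleq\begin{cases}(\sigma_t\,\Vert*\Vert\,f\oplus k_t)&\text{if }y_t=*,\\(\sigma_t\,\Vert\,y_t\,\Vert\,h)&\text{if }y_t\in V.\end{cases}
\end{align}
The template is \emph{valid} for $f$ in either of two cases.
\begin{itemize}
\item Case 1: $\{t:y_t\neq*\}\in\bB$. It is then valid for all files.
\item Case 2: $y\in X_i$ and $f=h_i$, for some $i\in[q]$.
\end{itemize}

\noindent\textbf{Step 3}. Order the files lexicographically. A \emph{key} $r$ consists of a partition of $\{0,1\}^b$ into at most $L$ intervals and, for each interval, a pad and a template valid for all the files in that interval. The encoder $e(f,r)$ applies \eqref{eqshare} with the pad and the template of the interval that contains $f$. Keys and shares have $O(b)$ bits. We identify the keys with a subset of $\{0,1\}^\rho$, and the encoder treats any other string as some fixed key.

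\noindent\textbf{Step 4}. A qualified set decodes with a minimal qualified subset $A$. If some $t\in A$ has label $*$, it computes $k_t$ and decrypts $f$. Otherwise Case 1 is impossible, and it outputs $h_i$ for the unique $i$ such that $y_A\in\mathsf{R}_{A,i}$. Decoding is thus correct for every key.

\noindent\textbf{Step 5}. A signed measure on keys is \emph{balanced} if, for every $B\in\bB$, its image under $r\mapsto e(f,r)_B$ does not depend on $f$. Let $\cS$ be the class of all balanced probability distributions on keys. By definition, $\cS$ supports $(\Gamma,b,0)$.

\begin{rem}\label{rem1}
For a fixed template, a uniform pad, and $B\in\bB$, the law of $M_B$ does not depend on $f$, by Step 1. In particular, $\cS$ is not empty.
\end{rem}
\begin{rem}\label{rem2}
For $x\in V^T$ and $U\in\bB$, let $x^U$ be equal to $x$ on $U$ and to $*$ elsewhere. Fix a header, a pad, and a file $f$, and let $M(y)$ be the shares \eqref{eqshare} for the labels $y$. By \eqref{eqmob}, for $B\in\bB$,
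\begin{align}\label{eqview}
\sum_{U\in\bB}\nu(U)\,\delta_{M(x^U)_B}=\delta_{M(x)_B}.
\end{align}
The right-hand side does not depend on $f$. The identity holds whether or not $x$ gives a valid template.
\end{rem}

\subsection{Example}
\begin{ex}[$2$-out-of-$2$]
We have $\nu(\{1\})=\nu(\{2\})=1$ and $\nu(\emptyset)=-1$. Fix $x\in V^2$ and a header, and consider keys with a single interval. For each pad, give unit weight either to the key with labels $(*,*)$, or to both keys with labels $(x_1,*)$ and $(*,x_2)$. Either choice gives each server its ciphertext with weight one. After normalization, the source is therefore in $\cS$, however the choice depends on the pad.
\end{ex}

\section{Concluding remarks}\label{secconcl}
We have shown that the ordering of access structures by the quality of randomness they require is the combinatorial ordering given by distribution designs. The separations hold for files of every length, with randomness linear in the file length, and against schemes that share a single bit. The error $\epsilon$ comes from a Ramsey theorem and is extremely small as a function of the numbers of servers. Its best value is open, and so is the characterization when these numbers grow polynomially with the file length. It is also open which normalized leakage, in the sense of \cite{ck20}, can be achieved for $\Gamma'$ when no design exists.

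\appendices
\section{Proof of Theorem \ref{th1} and of the Corollaries}
\emph{Theorem \ref{th1}}: Apply Theorem \ref{th2} with $J=2^{T'}$, and let $\epsilon_0$ be its constant. Part (i) is immediate. Set $\epsilon\triangleq2^{-T'-1}\epsilon_0$, and suppose that $\cS$ supports $(\Gamma',1,\epsilon)$ with an encoder $e'$. For $B'\in\bB'$, define
\begin{align*}
u_{B'}(r)\triangleq e'(0,r)_{B'},\qquad v_{B'}(r)\triangleq e'(1,r)_{B'},
\end{align*}
and repeat pairs to have $J$ of them. Let $\mathcal{E}$ be the set of strings on which some decoder errs for one of the two files. By the union bound, \eqref{eqhyp} holds with $\epsilon_0$. With the sets given by Theorem~\ref{th2}, define $D_t\triangleq S_{\{t\}}$ if $\{t\}\in\bB'$, and $D_t\triangleq\cT$ otherwise.
\begin{itemize}
\item Let $B'\in\bB'$ and $U\triangleq S_{B'}\in\bB$. By \eqref{eqconc}, on the string $r_U$ every server $t\in B'$ has the same share for both files. By \eqref{eqconc} for $\{t\}$, we get $D_t\subseteq U$. Hence $D(B')\in\bB$.
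\item Let $A'\in\bA'$ and suppose that $U\triangleq D(A')\notin\bA$. Then $U\neq\cT$, so every $t\in A'$ satisfies $\{t\}\in\bB'$ and $S_{\{t\}}\subseteq U$. By \eqref{eqconc}, $e'(0,r_U)_{A'}=e'(1,r_U)_{A'}$. This contradicts $r_U\notin\mathcal{E}$.
\end{itemize}
Thus $(D_t)_{t\in[T']}$ is a design, which proves (ii). The last assertion follows from (i), (ii), and the reduction in Section \ref{secs}.

\emph{Corollary \ref{cor1}}: By Theorem \ref{th1}, we only need to consider designs. Let $N(\Gamma)$ be the number of maximal forbidden sets of $\Gamma$. If $\Gamma'$ is complete, a design from $\Gamma$ to $\Gamma'$ implies
\begin{align}\label{eqN}
N(\Gamma')\leq N(\Gamma).
\end{align}
Indeed, map each maximal $B'\in\bB'$ to a maximal $B\in\bB$ that contains $D(B')$. This map is injective, because the union of two distinct maximal sets of $\bB'$ is qualified.

(i) Necessity is \eqref{eqN}. For sufficiency, split $\cT$ into nonempty groups indexed by the maximal $B'\in\bB'$, and give group $B'$ to all servers outside $B'$.

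(ii) In a design, let $s\triangleq|D([T'])|\geq\tau$. Each new server has at least $s-z$ indices that no other server has. Hence $T'(s-z)\leq s$, and $z/\tau\geq z/s\geq1-1/T'$. Conversely, if $\tau\geq T'(\tau-z)$, split $\tau$ indices into $T'$ groups of size at least $\tau-z$.

(iii) Sufficiency is transitive. By (ii), $\tau$-out-of-$T$ suffices for $m$-out-of-$m$ exactly when $m\leq\tau$, so the two thresholds are equal. By \eqref{eqN}, $\binom{T}{\tau-1}=\binom{T'}{\tau-1}$, which gives $T=T'$ for $\tau\geq2$.

(iv) Each of the $T+1$ new servers would need an index in $\cT$ that no other server has.

\emph{Corollary \ref{cor2}}: Let $u_j(r)$ and $v_j(r)$ be, for all $j$, the encryptions of $0$ and $1$ under $r$. Let $\mathcal{E}$ be the set of strings on which decryption errs. For $U=S_1$, \eqref{eqconc} gives a string outside $\mathcal{E}$ with two equal ciphertexts, which is impossible. For a function $g$ with values in $\{0,1\}$, take $u_j=g$, $v_j=1-g$, and $\mathcal{E}=\emptyset$. If $g(R)$ is within $\epsilon/2$ of uniform for all sources, then \eqref{eqhyp} holds, and \eqref{eqconc} gives $g(r_{S_1})=1-g(r_{S_1})$.

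\section{Proof of Theorem \ref{th2}}
It remains to derive \eqref{eqconc} from \eqref{eqhyp}. For a key $r$, define the integer vectors
\begin{align*}
\Phi_j(r)\triangleq\delta_{u_j(r)}-\delta_{v_j(r)},\qquad\Phi(r)\triangleq(\Phi_j(r))_{j\in[J]}.
\end{align*}
We have $\|\Phi_j(r)\|^2\in\{0,2\}$ and $\|\Phi(r)\|^2\leq2J$. For a signed measure $\mu$, let $\Phi_j(\mu)\triangleq\sum_r\mu(r)\Phi_j(r)$. By \eqref{eqhyp}, every nonnegative balanced measure $\mu$ of mass $m$ satisfies
\begin{align}\label{eql1}
\|\Phi_j(\mu)\|_1\leq2\epsilon m.
\end{align}

The proof has four parts. We first show that $\Phi$ respects, with high probability, each linear relation among keys. We deduce that $\Phi$ essentially depends on the encodings of only $q$ files. Placing these files in the header gives exact identities on $V^T$. Finally, Property (R) and an orthogonal decomposition produce the sets $S_j$.

\subsection{Relations among keys}
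A random key is \emph{regular} if its partition and its templates are deterministic and each of its pads is uniform. The pads may depend on each other arbitrarily.

\begin{lem}\label{lem1}
The law of a regular key is at most $Lw\,P$, pointwise, for some $P\in\cS$.
\end{lem}
\begin{proof}
Let the regular key $K$ have intervals $I_l$ and templates $p_l$. For each $l$, define two multisets of templates $\mathcal{P}_l,\mathcal{P}'_l$.
\begin{itemize}
\item If $p_l$ is in Case 1, both are $\{p_l\}$.
\item If $p_l=(x,h)$ is in Case 2, then $\mathcal{P}_l$ has $\nu(U)$ copies of $(x^U,h)$ for each $U$ with $\nu(U)>0$. The multiset $\mathcal{P}'_l$ has $-\nu(U)$ copies of $(x^U,h)$ for each $U$ with $\nu(U)<0$, and one copy of $p_l$.
\end{itemize}
Since $\sum_U\nu(U)=1$, the two multisets have the same size, which is at most $w$. By \eqref{eqview}, they give the same multiset of views to any $B\in\bB$, for every pad and file.

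Let $\mathcal{P}$ be the multiset union of the $\mathcal{P}_l$, and let $m\leq Lw$ be its size. Its templates are valid for all files. Form $m$ random keys with the partition and the pads of $K$, such that their templates on $I_l$ run through $\mathcal{P}$ with $\mathcal{P}_l$ replaced by $\mathcal{P}'_l$. Since $p_l\in\mathcal{P}'_l$, we can take the first of these keys to be $K$. Let $P$ be the uniform mixture of their laws. For any file, the view of $B$ under $P$ has the law given by a uniform template from $\mathcal{P}$ and an independent uniform pad. By Remark \ref{rem1}, $P\in\cS$.
\end{proof}

A \emph{relation} is a formal sum $\sum_lc_lK_l$, with integers $c_l$ and jointly distributed regular keys $K_l$, such that $\sum_lc_l\delta_{K_l}$ is balanced for every outcome. Let $\kappa\triangleq2JLw$.

\begin{lem}\label{lem2}
Every relation satisfies
\begin{align*}
\mathbb{P}\Big[\sum_lc_l\Phi(K_l)\neq0\Big]\leq\kappa\epsilon\sum_l|c_l|.
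\end{align*}
\end{lem}
\begin{proof}
Fix $j$ and let $Y\triangleq\sum_lc_l\Phi_j(K_l)$. For a vector $\phi$ of independent uniform signs, Jensen's inequality gives $\mathbb{E}_\phi|\langle\phi,Y\rangle|\geq\|Y\|_\infty\geq\mathbf{1}\{Y\neq0\}$. We can thus fix $\phi$ such that $\mathbb{E}|\langle\phi,Y\rangle|\geq\mathbb{P}[Y\neq0]$. Let $P_l$ be given by Lemma \ref{lem1} for $K_l$, and define
\begin{align*}
\mu\triangleq Lw\sum_l|c_l|P_l,\qquad\xi\triangleq\mathbb{E}\Big[\operatorname{sgn}\langle\phi,Y\rangle\sum_lc_l\delta_{K_l}\Big].
\end{align*}
Both measures are balanced, and $|\xi|\leq\mu$ pointwise. Then
\begin{align*}
2\,\mathbb{P}[Y\neq0]&\stackrel{(a)}{\leq}2\langle\phi,\Phi_j(\xi)\rangle\\
&=\langle\phi,\Phi_j(\mu+\xi)\rangle-\langle\phi,\Phi_j(\mu-\xi)\rangle\\
&\stackrel{(b)}{\leq}4\epsilon Lw\sum_l|c_l|,
\end{align*}
where $(a)$ holds by the choice of $\phi$, and $(b)$ holds by \eqref{eql1}, because $\mu\pm\xi$ are nonnegative and balanced, and their masses add up to twice that of $\mu$. A union bound over $j$ concludes.
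\end{proof}

\subsection{Reduction to $q$ files}
Let $\eta\triangleq(q+1)2^{q+2}\kappa\epsilon$. An interval $I$ of files is \emph{influential} if there are jointly distributed regular keys $K,K'$ such that
\begin{itemize}
\item they have the same partition, and $I$ is one of its parts,
\item they have the same templates and pads on all other parts,
\item $\mathbb{P}[\Phi(K)\neq\Phi(K')]>\eta$.
\end{itemize}

\begin{lem}\label{lem3}
There are files $h_1<\dots<h_q$ such that every influential interval contains one of them.
\end{lem}
\begin{proof}
Suppose that $I_1,\dots,I_{q+1}$ are disjoint influential intervals, with pairs of keys $(K_l,K'_l)$. Let $\Delta_l\triangleq\Phi(K'_l)-\Phi(K_l)$. Each event $\{\Delta_l\neq0\}$ has probability more than $\eta$. We can therefore couple the pairs, preserving the law of each pair, so that all these events occur together with probability more than~$\eta$.

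For $S\subseteq[q+1]$, let $K_S$ be the key that copies on $I_l$ the template and the pad of $K'_l$ if $l\in S$, and those of $K_l$ otherwise. On the at most $q+2$ remaining intervals, all the $K_S$ use one fixed template in Case 1 and one common uniform pad. These keys have at most $L$ intervals and are regular. For $l\notin S$,
\begin{align*}
K_{S\cup\{l\}}-K_S-K'_l+K_l
\end{align*}
is a relation, because for each file the four share vectors cancel in pairs. There are $(q+1)2^q$ such relations. By Lemma \ref{lem2}, $\Phi$ respects all of them except with probability at most $\eta$. Hence, for some outcome, all the $\Delta_l$ are nonzero integer vectors and $\Phi(K_S)=\Phi(K_\emptyset)+\sum_{l\in S}\Delta_l$ for all $S$. Averaging over a uniform subset $S$ gives
\begin{align*}
2J\geq\mathbb{E}_S\|\Phi(K_S)\|^2\geq\frac14\sum_l\|\Delta_l\|^2\geq\frac{q+1}{4}>2J,
\end{align*}
a contradiction.

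Now repeatedly select the smallest right endpoint among the influential intervals that contain no selected file. The intervals that provide these endpoints are disjoint, so the process stops after at most $q$ steps. Add arbitrary files to obtain exactly $q$.
\end{proof}

\subsection{Exact identities}
From now on, all templates have the header $h=(h_1,\dots,h_q)$ of Lemma \ref{lem3}, and all pads are equal to one uniform pad $\omega$. All keys use the partition made of the singletons $\{h_i\}$ and of the at most $q+1$ maximal intervals that avoid them, which we call gaps. No gap is influential.

Let $o\triangleq(*,\dots,*)$. For labels $y^i$ valid for $h_i$, $i\in[q]$, let $K[y^1,\dots,y^q]$ be the key with labels $y^i$ on $\{h_i\}$ and $o$ on the gaps. Let $K^\circ\triangleq K[o,\dots,o]$, and let $K_i[y]$ be obtained from $K^\circ$ by using $y$ on $\{h_i\}$. For $y$ in Case 1, let $\widetilde K[y]$ have labels $y$ on every part. All these keys are regular. Consider the identities
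\begin{align}
&\Phi(K[y^1,\dots,y^q])=\sum_i\Phi(K_i[y^i])-(q-1)\Phi(K^\circ),\label{id1}\\
&\Phi(K_i[x])=\sum_{U\in\bB}\nu(U)\Phi(K_i[x^U]),\quad x\in X_i,\label{id2}\\
&\sum_{U\in\bB}\nu(U)\Phi(\widetilde K[x^U])=0,\quad x\in V^T,\label{id3}\\
&\Phi(\widetilde K[x^U])=\Phi(K[x^U,\dots,x^U]),\quad x\in V^T,\ U\in\bB.\label{id4}
\end{align}
The first three come from relations.
\begin{itemize}
\item In \eqref{id1}, the share vectors cancel for every file.
\item In \eqref{id2}, the views of a forbidden set cancel by \eqref{eqview} for the file $h_i$, and by $\sum_U\nu(U)=1$ for the other files.
\item In \eqref{id3}, the signed sum of the views does not depend on the file, by Remark \ref{rem2}.
\end{itemize}
By Lemma \ref{lem2}, each instance of \eqref{id1}--\eqref{id3} fails with probability at most $(2q+w+1)\kappa\epsilon$. By changing one gap at a time, each instance of \eqref{id4} fails with probability at most $(q+1)\eta$. By Lemma \ref{lem1} and \eqref{eqhyp}, each $K[y^1,\dots,y^q]$ belongs to $\mathcal{E}$ with probability at most $Lw\epsilon$.

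The number of these events is bounded in terms of $|V|$, $T$, and $q$. We choose $\epsilon>0$, depending on $\Gamma$ and $J$ only, so that the sum of the bounds is less than one. We then fix a value of $\omega$ for which all the identities hold and no $K[y^1,\dots,y^q]$ is in~$\mathcal{E}$.

For $j\in[J]$, $i\in[q]$, $U\in\bB$, and $x\in V^T$, define
\begin{align}
g^j_{i,U}(x_U)&\triangleq\nu(U)\Big(\Phi_j(K_i[x^U])-\tfrac{q-1}{q}\Phi_j(K^\circ)\Big),\nonumber\\
G^j_i(x)&\triangleq\sum_{U\in\bB}g^j_{i,U}(x_U).\label{eqG}
\end{align}
These vectors have entries in $\frac1q\mathbb{Z}$ and norm at most $3w$. By \eqref{id1} and \eqref{id2},
\begin{align}\label{eqsum}
\sum_iG^j_i(x^i)=\Phi_j(K[x^1,\dots,x^q]),\quad\text{if }x^i\in X_i,\ \forall i.
\end{align}
By \eqref{id1}, \eqref{id3}, and \eqref{id4},
\begin{align}\label{eqzero}
\sum_iG^j_i(x)=0,\quad\forall x\in V^T.
\end{align}

\subsection{Construction of the sets $S_j$}\label{secram}
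We make the functions in \eqref{eqG} homogeneous, which is a standard use of structural Ramsey theory, see, e.g., \cite{bp}. Color the tuples over $V$ by the lists, over all $j$, $i$, and all $U$ of matching size, of the following numbers:
\begin{align}
&\langle g^j_{i,U}(x_U),g^j_{i,U}(x'_U)\rangle&&\text{for the tuple }(x_U,x'_U),\label{c1}\\
&\langle G^j_i(x),G^j_i(x')\rangle&&\text{for the tuple }(x,x'),\label{c2}\\
&\textstyle\|\sum_iG^j_i(x^i)\|^2&&\text{for the tuple }(x^1,\dots,x^q).\label{c3}
\end{align}
Each number lies in $q^{-2}\mathbb{Z}$ and has absolute value at most $9w^2q^2$. Each list has at most $Jq2^{T+1}$ entries, so $\chi$ colors suffice. By (R), there is an induced copy of $W$, which we identify with $W$, on which \eqref{c1}--\eqref{c3} depend only on the type of the tuple.

Fix $j$ and omit it from $g$ and $G$. We consider functions on $\prod_tW_t$. All the constants in $O(\cdot)$ below depend on $\Gamma$ and $J$ only, and not on $n$ or $V$.

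\emph{Averages do not depend on the block}: Let $\mathsf{E}_t^s$ be the operator that averages coordinate $t$ over $W_{t,s}$. We claim that, for all $x,s,s'$,
\begin{align}\label{eqavg}
\|(\mathsf{E}_t^s-\mathsf{E}_t^{s'})G_i(x)\|=O(n^{-1/2}).
\end{align}
It is enough to treat each $g_{i,U}$ with $t\in U$. Fix $x_{U\setminus\{t\}}$, and view $g_{i,U}$ as a family of vectors indexed by $x_t\in W_t$. Since $U$ contains no qualified set, no relation \eqref{eqrel} holds among elements of $\bigcup_{t'\in U}W_{t'}$. The type of the tuple in \eqref{c1} thus depends only on whether $x_t<x'_t$, $x_t=x'_t$, or $x_t>x'_t$. By symmetry of the inner product, the Gram matrix of the family has a constant diagonal $\gamma$ and a constant off-diagonal $\gamma'$. The difference of the averages over two distinct blocks then has squared norm $2(\gamma-\gamma')/n$, which proves \eqref{eqavg}.

For $\mathbf{s}\in\{0,\dots,q+1\}^T$ and $S\subseteq\cT$, define
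\begin{align*}
\Pi_S^{\mathbf{s}}\triangleq\prod_{t\in S}(\mathrm{Id}-\mathsf{E}_t^{s_t})\prod_{t\notin S}\mathsf{E}_t^{s_t}.
\end{align*}
These operators give the Hoeffding decomposition \cite{hoef}. They sum to the identity, the function $\Pi_S^{\mathbf{s}}G_i$ depends only on $x_S$, and it has mean zero when any $x_t$, $t\in S$, is averaged over $W_{t,s_t}$. Write $\Pi_S$ when all $s_t=q+1$. Operators on different coordinates commute and have norm at most two for the supremum norm. Changing one $s_t$ at a time, \eqref{eqavg} gives, for all $x$,
\begin{align}\label{eqpi}
\|\Pi_S^{\mathbf{s}}G_i(x)-\Pi_SG_i(x)\|=O(n^{-1/2}).
\end{align}

\emph{The components have constant norm}: If $S\notin\bB$, then no $U\in\bB$ contains $S$, so $\Pi_SG_i=0$ by \eqref{eqG}. Let $S\in\bB$, and assume that $x_S$ has no neutral entry. Expanding $\Pi_S$, the number $\|\Pi_SG_i(x)\|^2$ is a signed sum, over $S',S''\subseteq S$, of the averages over neutral vectors $z,z'$ of
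\begin{align*}
\langle G_i(x_{S'},z_{\cT\setminus S'}),\,G_i(x_{S''},z'_{\cT\setminus S''})\rangle.
\end{align*}
For fixed $z,z'$, the type of this tuple does not depend on $x_S$. Indeed, $x_t$ precedes $z_t$ and $z'_t$ in $W_t$, and no relation holds because the entries that are not neutral lie in $\bigcup_{t\in S}W_t$. By \eqref{c2}, there is a constant $a_{i,S}\geq0$ such that, for all such $x_S$,
\begin{align}\label{eqnorm}
\|\Pi_SG_i(x)\|^2=a_{i,S}.
\end{align}
Let $a_S\triangleq\sum_ia_{i,S}$.

\emph{The keys $r_U$}: Let $U\notin\bA$. Draw $x^1,\dots,x^q$ as follows, with all choices independent. For $t\in U$, the entries $x_t^1=\dots=x_t^q$ are one uniform element of $W_{t,0}$. For $t\notin U$ and $i\in[q]$, the entry $x^i_t$ is uniform in $W_{t,i}$. Every qualified set has a server outside $U$, so $x^i\in X_i$ by \eqref{eqrel}. Define $r_U\triangleq K[x^1,\dots,x^q]$ for an arbitrary outcome, the same for all $j$. By the choice of $\omega$, $r_U\notin\mathcal{E}$. Let
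\begin{align*}
\psi(U)\triangleq\|\Phi_j(r_U)\|^2\in\{0,2\}.
\end{align*}
Let $\mathbf{s}(i)$ be equal to $0$ on $U$ and to $i$ elsewhere, and let $Y_{i,S}\triangleq\Pi_S^{\mathbf{s}(i)}G_i(x^i)$. We have
\begin{align}
\psi(U)&\stackrel{(a)}{=}\mathbb{E}\Big\|\sum_i\sum_{S\subseteq\cT}Y_{i,S}\Big\|^2\nonumber\\
&\stackrel{(b)}{=}\mathbb{E}\Big\|\sum_i\sum_{S\not\subseteq U}Y_{i,S}\Big\|^2+O(n^{-1/2})\nonumber\\
&\stackrel{(c)}{=}\sum_i\sum_{S\not\subseteq U}\mathbb{E}\|Y_{i,S}\|^2+O(n^{-1/2})\nonumber\\
&\stackrel{(d)}{=}\sum_{S\in\bB:\,S\not\subseteq U}a_S+O(n^{-1/2}),\label{eqpsi}
\end{align}
where
\begin{itemize}
\item $(a)$ holds by \eqref{eqsum} and \eqref{c3}. All the outcomes $(x^1,\dots,x^q)$ have the same type, since their equalities, order, and relations are determined by the blocks.
\item $(b)$ holds because, for $S\subseteq U$, the vectors $x^i$ agree on $S$. By \eqref{eqpi}, $\sum_iY_{i,S}$ is then within $O(n^{-1/2})$ of $\Pi_S(\sum_iG_i)(x^1)$, which is zero by \eqref{eqzero}.
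\item $(c)$ holds because the remaining terms are pairwise orthogonal in expectation. For the same $i$, this is the orthogonality of the Hoeffding decomposition. For different $i$, the terms are independent and have mean zero given the common entries on $U$.
\item $(d)$ holds by \eqref{eqpi}, \eqref{eqnorm}, and $\Pi_SG_i=0$ for $S\notin\bB$.
\end{itemize}

\emph{Rounding}: For a nonempty $S\in\bB$, define the even integer
\begin{align*}
\widehat a_S\triangleq-\sum_{U\subseteq S}(-1)^{|S\setminus U|}\psi(U).
\end{align*}
M\"obius inversion of \eqref{eqpsi} gives $\widehat a_S=a_S+O(n^{-1/2})$. Hence \eqref{eqpsi} also holds with $\widehat a_S$ in place of $a_S$. We fix $n$ so that the error terms in these two statements are less than one in absolute value. This choice depends only on $\Gamma$ and $J$, so it can be made before $V$ and $\epsilon$ are chosen. By integrality, $\widehat a_S\geq0$ for all nonempty $S\in\bB$, and
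\begin{align}\label{eqfinal}
\psi(U)=\sum_{S\in\bB:\,S\not\subseteq U}\widehat a_S,\qquad\forall U\notin\bA.
\end{align}
Since $\psi(\emptyset)\leq2$, at most one of the nonnegative even integers $\widehat a_S$ is nonzero. Let $S_j\in\bB$ be the corresponding set, or $S_j\triangleq\emptyset$ if there is none. By \eqref{eqfinal}, $\Phi_j(r_U)=0$ if and only if $S_j\subseteq U$. This is \eqref{eqconc}, and the proof is complete.

\end{document}
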